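# The Communication Cost of Generating Many Candidates from a Product of Local Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized generation draws candidate designs from a product of models stored at $n$ different nodes. Existing samplers spend traffic proportional to the number $Q$ of candidates. We determine how the minimum traffic grows with $Q$, over all interactive protocols and without log-concavity.

Once the product is publicly known within a constant factor, traffic per link is equivalent, up to logarithmic factors, to the cumulative log-loss regret of predicting the candidates. The equivalence holds instance by instance and for arbitrary local models. When the initial calibration is included, the cost for any convex symmetric model class is governed by its fat-shattering dimension. With private supports and fixed overlap, exact candidates cost a constant multiple of the minimax redundancy. Finally, we find the exact price of decentralization: for independent Matérn utilities, $n$ nodes need $n+o(1)$ times the broadcast traffic of one node that knows the whole product.

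## I. Introduction

We consider *decentralized generation*, in which $n$ nodes hold private models $q_1,\dots,q_n$ and must agree on samples from $\pi\propto\prod_iq_i$. Shi, Zhu, Chi and Long [1] reach this task from offline optimization. A node with behavior density $p_i$ and utility $f_i$ contributes $q_i=p_ie^{\beta f_i}$. The product then lives on the common data support and favors high total utility.

Such applications need a batch of $Q$ candidates. The sampler of [1] shares one moment calibration among its $Q$ chains, and its authors give a condition under which this saves traffic. Their condition compares two versions of one algorithm, and both versions have traffic linear in $Q$. It leaves open how little traffic an arbitrary protocol needs and how much of it can be shared.

We answer these questions with the following contributions.

- We show that, after calibration, sampling protocols and sequential predictors are equivalent. Every predictor gives a protocol whose traffic is its regret, up to logarithmic factors, and every protocol gives a predictor (Theorem 1).
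- We bound the total cost from both sides, at every temperature and for every $Q$. It is the value at which the fat-shattering dimension at scale $\gamma/n$ meets $Q\sinh^2\gamma$, up to logarithmic factors in the cost and the scale (Theorem 2).
- We treat arbitrary private supports with exact samples (Theorem 3). For the smoothed target of [1], with its parameters fixed, $Q$ candidates cost $O(\log^{d+1}Q)$ bits.
- We determine the leading constant. Splitting a smooth random model among $n$ independent holders multiplies the broadcast cost by at most $n$, up to a lower-order term. Identically distributed Gaussian models force this factor on every interactive protocol (Theorem 4).

## II. Related Work

### A. Decentralized optimization and sampling

Decentralized Langevin methods [2], their compressed variants [3], and the diffusion sampler [1] exchange vectors for every step of every chain. Monte Carlo fusion [4] samples exactly from a product by combining draws from its factors. Brassard, Devroye and Gravel [5] bound the bits needed for one exact sample when the parameters are distributed. These analyses charge each candidate separately. Braverman and Rao [6] characterize amortized communication when every copy has fresh inputs. Here the inputs stay fixed and only the outputs are fresh, so the cost can be sublinear.

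### B. Communication of samples

A sender who knows a distribution can communicate a sample at a cost close to its relative entropy from a public reference [7], [8]. The closest work to ours is universal sample coding by Kobus, Tung and Gündüz [9]. They send many samples in growing batches and learn the reference from earlier samples, and we borrow that outer loop. Their sender knows the target, whereas in our problem no node does. Averaging predictors and bounding redundancy by entropy follow Yang and Barron [10].

Hegazy et al. [11] compress local vectors so that the aggregate error has a prescribed law. Our exact protocol uses the same principle for Poisson arrival times. Converses for distributed Gaussian sources appear in [12], [13], and our use of the entropy power inequality is in the spirit of [12].

## III. System Model and Problem Formulation

### A. Nodes, local factors, and common support

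Designs lie in a standard Borel space $\mathcal X$ with a public probability measure $\mu$. Each of $n\ge2$ nodes holds a measurable factor $q_i\ge0$, and the target is
$$d\pi\propto\prod_{i=1}^n q_i\,d\mu .$$
For positive factors we write $g_i=\log q_i$ and $G=\sum_ig_i$. In the setting of [1], $g_i=\log p_i+\beta f_i$.

A protocol has *error* $\epsilon$ if all nodes output the same batch $X^Q=(X_1,\dots,X_Q)$ and its joint law is within total variation $\epsilon$ of $\pi^{\otimes Q}$. It is *exact* if $\epsilon=0$.

### B. Communication model

Nodes have shared randomness, as in [1], together with private randomness and unrestricted local computation. They exchange bits over a known connected graph, for any number of rounds.

Timing carries no information. The transcript and the shared randomness determine which link is used next, in which direction, and when communication ends. The same holds for the part of the transcript that crosses any cut, so each cut defines a two-party protocol.

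In the *broadcast* model every bit reaches all nodes and is counted once. Flooding a spanning tree simulates a broadcast protocol with the same cost on each link. Traffic always means expected length, with each bit counted as $\log2$ nats.

## IV. A Prediction View of the Problem

A probability measure $R$ on $\mathcal X^Q$ is a sequential predictor. Let $R_k$ be its conditional law of $X_{k+1}$ given $X^k$, and let $\rho_k$ be the $\mu$-density of the absolutely continuous part of $R_k$. The *regret* of $R$ on $\pi$ is
$$D_R(\pi)=\mathrm{KL}(\pi^{\otimes Q}\|R)=\sum_{k<Q}\mathbb E\,\mathrm{KL}(\pi\|R_k).$$
The *minimax redundancy* of a family $\mathcal P$ is $\mathrm{Red}_Q(\mathcal P)=\inf_R\sup_{\pi\in\mathcal P}D_R(\pi)$.

Past candidates are public, so all nodes can update a predictor without communicating. The difficulty is to correct its error at a cost proportional to that error. A good predictor loses far less than one bit per candidate, and no node can evaluate the loss alone.

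## V. Self-Calibrated Batch Correction

Suppose that $\operatorname{osc}G:=\sup G-\inf G\le\gamma$ for a public $\gamma$. Theorem 2 shows how to reach this state. All random draws in this section use shared randomness.

### A. Prediction and correction

Algorithm 1 runs parallel chains with Barker's acceptance rule [14].

**Algorithm 1: Generation of $Q$ candidates.** Start with $t=0$ candidates and repeat until $t=Q$.

1. *Prediction phase.* Let $\tilde\rho$ be $t^{-1}\sum_{k<t}\rho_k$ clipped to $[e^{-\gamma},e^\gamma]$, with $\tilde\rho=1$ if $t=0$. Set $d\hat\mu\propto\tilde\rho\,d\mu$.
2. Set $b=\min\{\max(t,1),Q-t\}$ and draw $x_1,\dots,x_b$ from $\mu$.
3. *Correction phase.* Repeat $T$ times. Draw $y_1,\dots,y_b$ from $\hat\mu$ and define
$$\theta_j=G(y_j)-G(x_j)-\log\frac{\tilde\rho(y_j)}{\tilde\rho(x_j)}.$$
Obtain signs $\sigma_j$ from Coins$(\{1,\dots,b\})$, and replace $x_j$ by $y_j$ when $\sigma_j=1$.
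4. Append $x_1,\dots,x_b$ to the output and increase $t$ by $b$.

### B. Joint acceptance decisions

The signs should be independent with $\mathbb P(\sigma_j=1)=1/(1+e^{-\theta_j})$. Since $\theta$ is a sum of local vectors, one pass up and down a spanning tree reveals its inner product with any public sign vector. We call this a *query* and answer it to precision $\delta$. Algorithm 2 settles many acceptance decisions with a few queries.

**Algorithm 2: Coins$(A)$.**

1. If $A=\{j\}$, query $\theta_j$, draw $\sigma_j$, and return.
2. Estimate $\|\theta_A\|_2$ from $O(\log(1/\delta))$ queries with random signs.
3. If the estimate exceeds $\frac14\log^{-1/2}(1/\delta)$, split $A$ in half and recurse.
4. Otherwise propose uniform signs $\sigma_A$ until one proposal is accepted, using the probability $\min\{1,e^{\langle\theta_A,\sigma_A\rangle/2-1}\}$.

## VI. Theoretical Results

We write $K$ and $c$ for positive absolute constants, which may change between occurrences. For $0<\epsilon<1$ we set $\ell=\log(2nQ/\epsilon)$.

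### A. Traffic and regret

**Theorem 1 (Protocols are equivalent to predictors).** *Consider arbitrary real-valued $g_1,\dots,g_n$ with $\operatorname{osc}G\le\gamma$.*

1. *For every predictor $R$, Algorithm 1 with suitable $T$ and $\delta$ has error $\epsilon$. On every instance, each link carries at most*
$$Ke^{K\gamma}\ell^6\,\big(1+D_R(\pi)\big).$$
2. *Fix any protocol with error $\epsilon$, a node $j$, and its input $g_j$. There is a predictor $R$ such that, on every instance with this $g_j$, node $j$ receives at least $D_R(\pi)-\epsilon Q\gamma-3$.*

*Proof.* See Appendix B.

*Remark 1 (Only the product matters).* The local factors may be arbitrarily complicated, and $n$ enters only through logarithms. For constant $\gamma$, Algorithm 1 is also computationally efficient. It needs only draws from $\mu$ and evaluations of the predictor and the $g_i$.

### B. The cost of calibration

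Now let every $g_i$ belong to a convex, symmetric, uniformly bounded class $\mathcal F$, with no further restriction on $\operatorname{osc}G$. We use two measures of its size:

- $H(u)$ is the logarithm of the least size of a sup-norm $u$-net contained in $\mathcal F$.
- $v(u)$ is the largest $m$ such that $\mathcal F$ realizes every pattern in $\{\pm u\}^m$ on some $m$ points. For convex symmetric classes this is the fat-shattering dimension.

Set $L=\lceil\log_2n\rceil+1$ and
$$\Psi_Q(k)=\sup_{\gamma>0}\min\{v(\gamma/k),\ Q\sinh^2\gamma\}.$$

**Theorem 2 (Total communication cost).** *Let $\mathcal P$ be the family of possible targets.*

1. *For every $\mu$ and $\gamma>0$, some protocol with error $\epsilon$ sends on each link at most*
$$K\ell^6\Big[H\Big(\frac{\gamma}{2nL}\Big)+e^{K\gamma}\big(1+\min\{\mathrm{Red}_Q(\mathcal P),\,Q\gamma^2\}\big)\Big].\tag{1}$$
*For finite $\mathcal X$, the best $\gamma$ gives $\widetilde O(1+\Psi_Q(KnL))$. Here $\widetilde O$ hides logarithms of $nQ|\mathcal X|/\epsilon$ and of the bound on $\mathcal F$.*
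2. *Let $k=\lfloor n/2\rfloor$ and $\epsilon\le1/8$. For some $\mu$, every protocol has worst-case traffic at least $c\Psi_Q(k)-1$ across each cut with at least $k$ nodes on both sides.*
3. *For the same $k$ and $\epsilon$ and each $\gamma\le1$, some $\mu$ forces total traffic at least $\frac n2\big(c\min\{v(\gamma/k),Q\gamma^2\}-1\big)$ on every graph.*

*Proof.* See Appendix C.

*Remark 2 (Interpretation).* At $\gamma=1$, bound (1) is a calibration cost independent of $Q$ plus the redundancy. No coverage constant or mixing time appears.

Let $\mathcal F$ be $\beta$ times the unit ball of $C^s([0,1]^d)$, with $s,d$ fixed and $n\beta\ge1$. Both $H(u)$ and $v(u)$ have order $(\beta/u)^{d/s}$ for small $u/\beta$ [15]. On a ring, the optimal worst-case traffic on the busiest link is therefore
$$\widetilde\Theta\Big((n\beta)^{d/s}+(n^2\beta^2Q)^{d/(2s+d)}\Big).$$
When the second term dominates, part (3) shows that $n$ times this quantity is the optimal total traffic on every connected graph.

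A radius-$\beta$ ball of a reproducing kernel Hilbert space, with kernel bounded by one, has $v(u)\le(\beta/u)^2$. On a finite domain the cost is then $\widetilde O(n^2\beta^2+n\beta\sqrt Q)$ per link. The identity kernel on a large domain attains this order.

*Remark 3 (Calibration is necessary).* The exponential factor in Theorem 1 cannot be removed. Let $\mathcal F$ contain all functions bounded by $\gamma/(2n)$ on a large finite set. The predictor $\mu^{\otimes Q}$ has regret at most $Q\gamma$, while $\Psi_Q(\lfloor n/2\rfloor)\ge Q\sinh^2(\gamma/6)$.

### C. Private supports

Let $\mathcal Q$ be any class of functions $q:\mathcal X\to[0,1]$ with $\int q\,d\mu\ge z>0$, containing the constant one. These factors may vanish. Write $dP_q\propto q\,d\mu$ and $\mathcal P=\{P_q:q\in\mathcal Q\}$.

**Theorem 3 (Exact generation on the common support).** *Let $C(Q)$ be the least worst-case broadcast cost of an exact protocol for inputs $q_i\in\mathcal Q$ with $\int\prod_iq_i\,d\mu\ge z$. Then*
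$$\mathrm{Red}_Q(\mathcal P)\le C(Q)\le\frac{Kn^2}{z}\big(1+\mathrm{Red}_Q(\mathcal P)\big).$$
*In particular, with all parameters other than $Q$ fixed:*

1. *Indicators of convex subsets of $[0,1]^d$, with uniform $\mu$, $d\ge2$ and $z<1$, have $C(Q)=\Theta(Q^{(d-1)/(d+1)})$.*
2. *A product of Gaussian-smoothed distributions with bounded supports in $\mathbb R^d$ has $C(Q)=O(\log^{d+1}Q)$.*

*Proof.* See Appendix D.

The second case contains the terminal target of [1].

### D. The exact price of decentralization

Let $\mu$ be uniform on $[0,1]^d$, and let $g_1,\dots,g_n$ be independent random continuous functions with public laws. Write $\overline C(Q)$ for the least average broadcast cost of an exact protocol. For exact candidates, put
$$\mathcal I(Q)=I(G;X^Q).$$
A single node that knew $G$ could broadcast the batch at cost $\mathcal I(Q)+O(\log(2+\mathcal I(Q)))$, and could not do so below $\mathcal I(Q)$ [7], [8].

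**Theorem 4 (Decentralization costs a factor $n$).**

1. *If the $g_i$ are identically distributed Gaussian processes, then $\overline C(Q)\ge n\,\mathcal I(Q)$ for every $Q$.*
2. *Suppose instead only that $\mathbb E\|g_i\|_{C^s}^{2d/s}<\infty$ for each $i$, and put $\alpha=d/(2s+d)$. There is $\kappa=\kappa(s,d)>0$, continuous in $s$, such that for every $\eta>0$,*
$$\overline C(Q)\le(n+\eta)\,\mathcal I(Q)+O(Q^{\alpha-\kappa}).$$
3. *If the $g_i$ are identically distributed Matérn processes of any smoothness $\nu>0$, then*
$$\lim_{Q\to\infty}\overline C(Q)/\mathcal I(Q)=n.$$

*Proof.* See Appendix E.

*Remark 4 (What the messages reveal).* The proof of part (1) gives $n^{-1}\sum_iI(g_i;\Pi)\ge\mathcal I(Q)$, where $\Pi$ is the transcript with the shared randomness. Even when no parameters are exchanged, $\Pi$ reveals as much about the average local model as the whole batch reveals about the sum.

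## VII. Conclusion

The cost of decentralized generation separates into a one-time calibration and the information carried by the candidates. For the classes considered here, the second term is sublinear in $Q$. For Matérn utilities its leading constant is exactly $n$ times the centralized one.

Three limits remain. The bounds in Theorem 2 differ by logarithmic factors, including one in the scale. The protocols of Theorems 2–4 are not claimed to be computationally efficient. We also count bits rather than rounds, and assume that nodes can evaluate their factors rather than only their scores.

## Appendix A. Analytical Preliminaries

We use the following known results.

**Fact 1 (Communication of a sample [7], [8]).** Suppose one node knows $P$, the measure $R$ is public, and $D=\mathrm{KL}(P\|R)$. With fresh shared randomness, a prefix-free message of expected length at most $D+2\log(2+D)+K$ makes an exact sample of $P$ public.

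**Fact 2 (Rectangle property).** Let $\Pi$ be an initial part of the transcript together with the shared randomness used so far. If the nodes' inputs and private randomness are independent across nodes, they remain so given $\Pi$. Indeed, the indicator of a transcript factors into one term per node.

**Fact 3 (Random signs [16]).** The root mean square of $K\log(1/\delta)$ inner products with independent uniform sign vectors estimates a Euclidean norm within a factor of two, with probability at least $1-\delta$.

**Fact 4 (Covering [17]).** If $\mathcal X$ is finite and $\mathcal F$ is bounded by $M$, then $H(u)\le K(1+v(cu))\log^2(2+|\mathcal X|M/u)$.

**Fact 5 (Disjointness [18]).** Deciding with bounded error whether two privately held subsets of an $m$-element set intersect requires $\Omega(m)$ bits.

**Fact 6 (Shannon–Stam [19]).** Independent random vectors with finite second moments and finite differential entropies satisfy $\mathsf h(n^{-1/2}\sum_iV_i)\ge n^{-1}\sum_i\mathsf h(V_i)$.

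We also use $\phi(a,b)=a\log(a/b)-a+b$. It is convex in $b$ and minimized at $b=a$, so clipping $b$ to an interval containing $a$ does not increase it. Taylor's theorem and $\log x\le x-1$ give
$$\frac{(a-b)^2}{2\max(a,b)}\le\phi(a,b)\le\frac{(a-b)^2}{b},\qquad \phi(a,b)\ge\frac{\min(a,b)}2\log^2\frac ab.\tag{2}$$
For $p=d\pi/d\mu$ we have $\int\phi(p,\rho_k)\,d\mu\le\mathrm{KL}(\pi\|R_k)$.

**Lemma 1 (A protocol defines a predictor).** *Fix a protocol, a node and that node's input. There is a probability measure $R_0$ such that, for all inputs of the other nodes, the output law $\hat P$ satisfies $\mathrm{KL}(\hat P\|R_0)\le$ the traffic received by the node.*

*Proof.* Let $\omega$ be the randomness available to the node and $M$ the string it receives. Its output is a function of $(M,\omega)$. For fixed $\omega$, the possible strings form a prefix-free set. By Kraft's inequality, giving $M$ the weight $2^{-|M|}$ defines a subprobability measure on pairs $(M,\omega)$.

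Push this measure through the output map and add mass to obtain a probability measure $R_0$. Data processing gives
$$\mathrm{KL}(\hat P\|R_0)\le\mathbb E\log\big(\mathbb P(M\mid\omega)\,2^{|M|}\big)\le\mathbb E|M|\log2.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 1

**Step 1: Joint decisions.**

**Lemma 2.** *Suppose $|\theta_j|\le4\gamma$ for all $j\le b$, and $\delta\le c/b^2$. The output of Algorithm 2 is within total variation $Kb\delta$ of the law proportional to $e^{\langle\theta,\sigma\rangle/2}$. Each link carries at most $K(1+\|\theta\|_2^2)\log^4(n(1+\gamma)/\delta)$.*

*Proof.* Put $L_0=\log(1/\delta)$. To answer a query, each node rounds its share to a multiple of $\delta/n$. The true sum is at most $4b\gamma$ in absolute value. The resulting integers can therefore be added modulo a number of order $nb(1+\gamma)/\delta$, however large the local shares are. A query costs $K\log(n(1+\gamma)/\delta)$ per link.

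By Fact 3, all estimates in the bisection tree succeed except with probability $2b\delta$. On this event, a block that is split has $\|\theta_A\|_2^2\ge1/(100L_0)$. A block that reaches line 4 has $\|\theta_A\|_2^2\le1/(2L_0)$.

Blocks at one depth are disjoint, so at most $1+KL_0\|\theta\|_2^2\log(2b)$ blocks are visited. On the failure event at most $2b$ are visited, which adds $O(1)$ in expectation. By symmetry, each proposal in line 4 is accepted with probability at least $c$. Each block thus needs $O(L_0)$ queries in expectation, and the cost bound follows.

Now consider a block in line 4. Under the desired law, $Z=\langle\theta_A,\sigma_A\rangle/2$ has mean at most $\|\theta_A\|_2^2/4\le1/2$. Hoeffding's inequality gives
$$\mathbb P(Z>1)\le\exp\big(-1/(2\|\theta_A\|_2^2)\big)\le\delta .$$
The accepted law is the desired law reweighted by $\min\{1,e^{1-Z}\}$, so the two differ by at most $\delta$. Rounding adds $O(\delta)$, here and at singletons. Summing over at most $b$ final blocks proves the accuracy bound. ∎

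**Step 2: Accuracy.** The density $p=d\pi/d\mu$ lies in $[e^{-\gamma},e^\gamma]$. With $\Lambda=\log(p/\tilde\rho)$, we have $\theta_j=\Lambda(y_j)-\Lambda(x_j)$ and $|\theta_j|\le4\gamma$.

With exact coins, the $b$ chains are independent given the past, and each is reversible for $\pi$. Every transition law dominates $\hat\mu/(1+e^{4\gamma})$. Put
$$\epsilon'=\epsilon/Q,\qquad T=\big\lceil(1+e^{4\gamma})\log(2Q/\epsilon')\big\rceil,\qquad\delta=\frac{c\,\epsilon'}{TQ^2}.$$
Doeblin's bound places each chain within $\epsilon'/(2Q)$ of $\pi$ after $T$ steps.

Define an ideal run that uses exact coins and replaces each batch's output by independent samples from $\pi$. By Lemma 2, the real and ideal runs can be coupled to agree except with probability $\epsilon'$. In particular, the error is at most $\epsilon$.

**Step 3: Traffic.** Consider a batch with $t\ge1$. By (2), clipping and convexity,
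$$\int\Lambda^2d\mu\le2e^\gamma\int\phi(p,\tilde\rho)\,d\mu\le\frac{2e^\gamma}{t}\sum_{k<t}\mathrm{KL}(\pi\|R_k).$$
Each ideal chain starts from $\mu\le e^\gamma\pi$, and stationarity of $\pi$ preserves this bound. Hence both $x_j$ and $y_j$ have $\mu$-density at most $e^{2\gamma}$. Since $b\le t$, every ideal correction step satisfies
$$\mathbb E\|\theta\|_2^2\le8e^{3\gamma}D_R(\pi).$$

We always have $\|\theta\|_2^2\le16\gamma^2Q$, so passing to the real run adds at most $16\gamma^2$. The first batch has $\|\theta\|_2^2\le16\gamma^2$. There are $O(\log(2Q))$ batches of $T$ steps each. Lemma 2 now proves part (1).

**Step 4: Converse.** Take $R_0$ from Lemma 1. Put $R=(R_0+\mu^{\otimes Q})/2$, $P=\pi^{\otimes Q}$ and $w=\max\{dP/dR,1\}$. Then $1\le w\le2e^{Q\gamma}$ and $\int w\,dR\le2$. The variational formula for relative entropy gives
$$\begin{aligned}D_R(\pi)\le\mathbb E_P\log w&\le\mathbb E_{\hat P}\log w+\epsilon(Q\gamma+\log2)\\&\le\mathrm{KL}(\hat P\|R)+\epsilon Q\gamma+2\log2.\end{aligned}$$
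Since $\mathrm{KL}(\hat P\|R)\le\mathrm{KL}(\hat P\|R_0)+\log2$, part (2) follows. ∎

## Appendix C. Proof of Theorem 2

**Step 1: Calibration.** Order the nodes by their first visits in an Euler tour of a spanning tree. At level $a=0,\dots,L-1$, divide them into consecutive groups of size $2^a$, allowing the last group to be shorter. The first node of each group is its leader. Fix a public $u$-net $\mathcal N\subseteq\mathcal F$ with $u=\gamma/(2nL)$.

The leader of a group $B$ forms a function $t_B$. At level zero this is its own $g_i$. At higher levels it is the sum of the functions $\hat g_{B'}$ reported by the children of $B$.

By convexity, $t_B\in|B|\mathcal F$. The leader therefore finds $\hat g_B\in|B|\mathcal N$ within $|B|u$ of $t_B$, and reports its index. The errors sum to at most $nu$ at each level, so the final function satisfies $\|G-\hat G\|_\infty\le\gamma/2$.

Messages at one level travel along disjoint segments of the tour, which uses each link twice. Including the broadcast of $\hat G$, each link carries at most $KL(1+H(u))$.

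**Step 2: Generation.** Apply Theorem 1 with reference $d\hat\pi\propto e^{\hat G}d\mu$, letting node 1 subtract $\hat G$ from its input. We may use a nearly minimax predictor for $\mathcal P$. We may instead use $\hat\pi^{\otimes Q}$, whose regret is at most $Q\gamma^2/8$, because $G-\hat G$ has variance at most $\gamma^2/4$ under every law. This proves (1).

For finite $\mathcal X$, let $k'=K'nL$ with $K'$ large, and choose $\gamma'$ with $Q\sinh^2\gamma'=1+\Psi_Q(k')$. Then $v(\gamma'/k')\le\Psi_Q(k')$ and $\gamma'\ge c/\sqrt Q$. Use (1) with $\gamma=\gamma'/K$. Fact 4 bounds the first term. The inequality $e^{\gamma'}(1+Q\gamma'^2)\le K(1+Q\sinh^2\gamma')$ bounds the second. This proves part (1).

**Step 3: An information bound.** Fix $\gamma$, and put $t=\tanh\gamma$ and
$$m=\big\lfloor\min\{v(\gamma/k)/2,\ Qt^2/16\}\big\rfloor.$$
We may assume $m\ge1$. Let $\mu$ be uniform on $2m$ shattered points, arranged in pairs, and draw $\sigma\in\{\pm1\}^m$ uniformly. Give $k$ nodes a function with values $(\sigma_l\gamma/k,-\sigma_l\gamma/k)$ on pair $l$, and give the other nodes zero.

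Let $T_l$ be the difference between the numbers of candidates at the two points of pair $l$. Under $\pi^{\otimes Q}$ it has mean $\sigma_lQt/m$ and variance at most $Q/m$. By Chebyshev's inequality, the sign of $T_l$ in the actual output is wrong with probability at most $1/16+1/8$.

Fano's inequality gives $I(\sigma_l;X^Q)\ge1/5$. The signs are independent, so $I(\sigma;X^Q)\ge m/5$. By Lemma 1, each node with zero input receives at least $m/5$ on average over $\sigma$. There are at least $n/2$ such nodes, which proves part (3). Placing the $k$ informed nodes on one side of a cut gives the same bound $m/5$ across that cut.

**Step 4: A search bound.** Now let $\mu$ be uniform on $m=\min\{v(\gamma/k),\lfloor Qe^{2\gamma}\rfloor\}$ shattered points. Each side of the cut holds a subset of these points. It gives $k$ of its nodes a function equal to $\gamma/k$ on the subset and $-\gamma/k$ on the other points. Its remaining nodes hold zero.

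A common element has weight $e^{2\gamma}$, and every other point has weight at most one. If the subsets intersect, each exact candidate lies in the intersection with probability at least $1/(Q+1)$. Some actual candidate then does so with probability at least $1/2-1/8$.

The two sides can check all candidates with $Q+1$ further bits. Constant repetition and truncation give a bounded-error protocol for disjointness. By Fact 5, the cut carries at least $cm-Q-1$.

**Step 5: Combination.** Put $M=\min\{v(\gamma/k),Q\sinh^2\gamma\}$. If $M\ge KQ$, Step 4 gives $cM$. Otherwise $\tanh^2\gamma\ge\frac12\min\{\sinh^2\gamma,1\}$ shows that Step 3 gives $cM-1$. Choosing a nearly optimal $\gamma$ proves part (2). ∎

## Appendix D. Proof of Theorem 3

**Step 1: Converse.** Apply Lemma 1 to node 2 on the instances $(q,1,\dots,1)$. The worst-case cost is at least $\sup_qD_{R_0}(P_q)\ge\mathrm{Red}_Q(\mathcal P)$.

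**Step 2: An exact protocol.** Put $\lambda=1-1/(2n)$. Node $i$ announces a power $m_i$ of $\lambda$ satisfying $\lambda^2\int q_i\,d\mu<m_i\le\lambda\int q_i\,d\mu$, at cost $O(\log(n/z))$. It sets $a_i=m_i\,dP_{q_i}/d\mu$, so that $\lambda^2q_i\le a_i\le\lambda$.

In one round, the nodes draw $Q$ public points $U_j$ from $\mu$. Using Fact 1, each node $i$ publishes a vector of independent marks, marking $U_j$ with probability $a_i(U_j)$. A point survives if every node marks it.

Survivors are independent samples from $\pi$. Each point survives with probability at least $\lambda^{2n}z\ge z/4$. Collecting the first $Q$ survivors therefore takes at most $5/z$ rounds in expectation.

**Step 3: Cost of the marks.** Fix a node and omit its index. Choose $R$ with regret at most $1+\mathrm{Red}_Q(\mathcal P)$ on $\mathcal P$. The public reference generates marks sequentially. After $k$ marked points, it marks the next point with probability $\hat a=\min\{m\rho_k,\lambda\}$, where $\rho_k$ is computed from those $k$ points.

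By (2) and $1-\hat a\ge1/(2n)$, the relative entropy of one mark is
$$\phi(a,\hat a)+\phi(1-a,1-\hat a)\le(1+4n)\,\phi(a,\hat a)\le(1+4n)\,\phi(a,m\rho_k).$$
Its $\mu$-average is at most $(1+4n)\,m\,\mathrm{KL}(P_q\|R_k)$.

Extend the point sequence indefinitely. The marked locations are independent samples from $P_q$. The waiting times between them are independent of the locations and have mean $1/m$. Only indices $k<Q$ occur within a round, so the expected relative entropy of the mark vector is at most $(1+4n)D_R(P_q)$. Fact 1, summation over the nodes and Wald's identity prove the upper bound.

**Step 4: The two examples.** Convex subsets of the cube have outer approximations with excess volume $u$ from a family of log-size $O(u^{-(d-1)/2})$ [20]. Mixing their product laws gives redundancy $O(u^{-(d-1)/2}+Qu)$, and we take $u=Q^{-2/(d+1)}$.

Conversely, a convex body with a spherical boundary patch has order $Q^{(d-1)/(d+1)}$ disjoint caps of volume $1/Q$. Choose such a body with volume above $z$, and remove each cap independently with probability $1/2$. A retained cap contains a candidate with constant probability. Each cap thus contributes constant mutual information, which proves the matching lower bound.

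For the second example, let the smoothing variance be $\sigma^2$ and the support radius be $r$. Every factor is at most
$$\varphi(x)=(2\pi\sigma^2)^{-d/2}e^{-(\|x\|-r)_+^2/(2\sigma^2)}.$$
Use $d\mu\propto\varphi^n dx$ and the factors $q_i/\varphi$, and adjoin the constant one. Each factor is at least $e^{-2r^2/\sigma^2}$ on the ball of radius $r$, so $z$ is a positive constant.

These Gaussian mixtures have a sup-norm $1/Q$-net of log-size $O(\log^{d+1}Q)$ [21]. For the net point $q'$ nearest to $q$, consider the law $(1-1/Q)P_{q'}+\mu/Q$. It is within total variation $O(1/Q)$ of $P_q$, and $P_q$ has density $O(Q)$ with respect to it. The relative entropy is therefore $O(Q^{-1}\log Q)$. Mixing these product laws over the net proves the claim. ∎

## Appendix E. Proof of Theorem 4

**Step 1: Converse.** Consider an exact protocol of finite cost, with complete transcript $\Pi$. By Fact 2, the outputs of nodes 1 and 2 are independent given $\Pi$. They are also equal, so $X^Q$ is almost surely a function of $\Pi$.

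Evaluate each $g_i$ at the same finite set of points. Center and whiten these values on their common affine support, obtaining independent standard Gaussian vectors $V_i$. The vector $V=n^{-1/2}\sum_iV_i$ is also standard Gaussian. The $V_i$ remain independent given $\Pi$, so Fact 6 gives
$$I(V;\Pi)=\mathsf h(V)-\mathsf h(V\mid\Pi)\le\frac1n\sum_i\big[\mathsf h(V_i)-\mathsf h(V_i\mid\Pi)\big]\le\frac1n\sum_iI(g_i;\Pi).$$

As the points increase to a countable dense set, the left side tends to $I(G;\Pi)\ge\mathcal I(Q)$. By independence, $\sum_iI(g_i;\Pi)\le I(g_1,\dots,g_n;\Pi)$, which is at most the expected message length. This proves part (1).

**Step 2: Parameters and calibration.** For part (2), fix $\eta\le1/10$ and let $Q$ be large. Implied constants may now depend on $n,d,s,\eta$ and the input laws. Set
$$a=\tfrac12\min(s,1),\qquad\tau=\frac{a\,\alpha(1-\alpha)}{8d},\qquad\delta^2=Q^{\alpha-1+\tau},\qquad b=\lceil Q^{1-2\tau}\rceil .$$
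Divide the cube into $J\asymp Q^{1-4\tau}$ equal cubic cells.

Node $i$ announces $N_i=\max\{1,\lceil\|g_i\|_{C^s}\rceil\}$. It then announces a point $\hat g_i$ of a net in the $C^s$ ball of radius $N_i$, with $\|g_i-\hat g_i\|_\infty\le\delta/N_i$. By [15] and the moment assumption, the expected cost is $O(\delta^{-d/s})=O(Q^{\alpha-\tau d/(2s)})$.

We use the interpolation inequality $\|g\|_{C^a}=O(\|g\|_\infty^{1-a/s}\|g\|_{C^s}^{a/s})$. Since $a\le s/2$, it bounds the oscillation of $g_i-\hat g_i$ on every cell by a deterministic $\omega=O(\delta^{1-a/s}J^{-a/d})$. Our choice of $\tau$ gives
$$Q\omega^2=O\big(Q^{\alpha+\tau-(2a/d)(1-\alpha-4\tau)}\big)=O(Q^{\alpha-\tau}).\tag{3}$$

**Step 3: Splitting a Poisson process among the nodes.** We generate candidates in epochs of size $b$. Let $\Pi$ be the transcript at the start of an epoch, and define
$$\bar g_i=\mathbb E[g_i\mid\Pi],\qquad d\hat\pi\propto e^{\sum_i\bar g_i}d\mu,\qquad r_i=g_i-\bar g_i-\int(g_i-\bar g_i)\,d\hat\pi .$$
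The law $\hat\pi$ is public and node $i$ knows $r_i$. With $r=\sum_ir_i$, we have $d\pi\propto e^rd\hat\pi$. Step 2 gives $\|r_i\|_\infty\le4\delta$, and $r_i$ oscillates by at most $2\omega$ on each cell.

Let $\hat\pi_j$ be the mass of cell $j$, and let $r_{ij}$ be the $\hat\pi$-average of $r_i$ on it. Put
$$\lambda_j=\big\lceil(1+6\eta)\,b\hat\pi_j+\log^2Q\big\rceil .$$
In one round, node $i$ uses Fact 1 to publish independent variables
$$Y_{ij}\sim\mathrm{Gamma}\Big(\text{shape }\frac{\lambda_j+i-1}{n},\ \text{rate }e^{nr_{ij}}\Big),\qquad j\le J .$$
The public reference has the same shapes and rate one.

Gauss's multiplication formula gives, for $t>0$,
$$n^t\prod_{i=1}^n\frac{\Gamma((\lambda_j+t+i-1)/n)}{\Gamma((\lambda_j+i-1)/n)}=\frac{\Gamma(\lambda_j+t)}{\Gamma(\lambda_j)} .$$
Comparing Mellin transforms shows that the public variable $n\prod_iY_{ij}^{1/n}/\hat\pi_j$ is exactly Gamma with shape $\lambda_j$ and rate $\hat\pi_je^{\sum_ir_{ij}}$.

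We use this variable as the time taken by the next $\lambda_j$ arrivals in cell $j$, and place the $\lambda_j-1$ intermediate arrivals uniformly. Successive rounds then construct a Poisson process with that rate. Each arrival receives a public location drawn from $\hat\pi$ conditioned on its cell.

Each node next publishes marks for all arrivals of the round, again by Fact 1. Node $i$ marks a location $x$ in cell $j$ with probability $e^{r_i(x)-r_{ij}-\eta/n}$, which is below one for large $Q$. The reference marks it with probability $e^{-\eta/n}$.

Arrivals marked by all nodes form a Poisson process with intensity $e^{r-\eta}d\hat\pi\,dt$. We continue until its first $b$ points are determined, and output their locations. Given the inputs and the past, these are exact independent samples from $\pi$.

**Step 4: Cost of an epoch.** Consider time $k(1+3\eta)b$. Since $\int e^rd\hat\pi\ge1$, the expected number of survivors by then is at least $k(1+\eta)b$. The expected number of arrivals in cell $j$ is at most $k\lambda_j/(1+\eta)$.

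Poisson tail bounds show that more than $k$ rounds are needed with probability at most $(J+1)e^{-c\eta^2k\log^2Q}$. The expected number of rounds is therefore $1+o(1)$, uniformly in the inputs and the past.

The relative entropy of $Y_{ij}$ from its reference is
$$\frac{\lambda_j+i-1}{n}\big(e^{-nr_{ij}}-1+nr_{ij}\big)=(1+O(\delta))\,\frac n2\,(\lambda_j+i-1)\,r_{ij}^2 .$$
Jensen's inequality gives $\sum_j\hat\pi_jr_{ij}^2\le\int r_i^2d\hat\pi$. A round has $O(b)$ marks, each of relative entropy $O(\omega^2)$. The overhead in Fact 1 is $O(\log Q)$.

Write $V_e=\sum_i\mathbb E\int r_i^2d\hat\pi$ for epoch $e=0,1,\dots$. By Wald's identity, this epoch costs at most
$$(1+7\eta)\,\frac n2\,bV_e+O\big(J\delta^2\log^2Q+b\omega^2+\log Q\big).\tag{4}$$

**Step 5: Charging the cost to information.** Put
$$\iota_t=\mathcal I(t+1)-\mathcal I(t)=\mathbb E\,\mathrm{KL}\big(\pi\,\|\,\mathbb E[\pi\mid X^t]\big).$$
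At the start of epoch $e$, the transcript determines $X^t$ for every $t\le eb$. A conditional mean minimizes expected relative entropy, so for these $t$,
$$\iota_t\ge\mathbb E\,\mathrm{KL}\big(\pi\,\|\,\mathbb E[\pi\mid\Pi]\big).$$

We can write $d\pi/d\hat\pi=1+r+\xi$ with $\|\xi\|_{L^2(\hat\pi)}=O(\delta)\|r\|_{L^2(\hat\pi)}$. Since $\mathbb E[r\mid\Pi]=0$, the difference $\pi-\mathbb E[\pi\mid\Pi]$ has $\hat\pi$-density $r+\xi-\mathbb E[\xi\mid\Pi]$. Both measures have density $1+O(\delta)$. Thus (2) gives
$$\iota_t\ge(1-O(\delta))\,\frac12\,\mathbb E\int r^2d\hat\pi=(1-O(\delta))\,\frac{V_e}2 .$$
The last equality uses Fact 2: given $\Pi$, the $r_i$ are independent and centered.

For $e\ge1$, sum this inequality over $(e-1)b\le t<eb$. Summing also over the epochs gives $\sum_{e\ge1}bV_e/2\le(1+O(\delta))\,\mathcal I(Q)$. For the first epoch, $bV_0=O(b\delta^2)=O(Q^{\alpha-\tau})$.

There are $O(Q^{2\tau})$ epochs. By (3) and $3\tau\le\alpha$, the remainders in (4) sum to $O(Q^{\alpha-\tau}\log^2Q)$. Adding the calibration cost and rescaling $\eta$ proves part (2), with $\kappa=\frac\tau2\min\{1,d/(2s)\}$.

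**Step 6: Matérn processes.** These processes have spectral density comparable to $(1+\|\zeta\|^2)^{-\nu-d/2}$, so their reproducing kernel norm is equivalent to the $H^{\nu+d/2}$ norm. We show by Assouad's method that
$$\mathcal I(Q)=\Omega\big(Q^{d/(2\nu+d)}\big).\tag{5}$$

Let $w=1/\lceil Q^{1/(2\nu+d)}\rceil$. In each of the $w^{-d}$ cells of side $w$, place a bump $\psi_l=c_0w^\nu\psi((\cdot-x_l)/w)$. Here $\psi$ is a fixed nonzero smooth function supported inside the unit cube.

Disjoint supports give $\|\sum_la_l\psi_l\|_{H^k}^2=O(c_0^2w^{2\nu+d-2k})\sum_la_l^2$ for integer $k$, and interpolation extends this to $k=\nu+d/2$. For a small constant $c_0$, the covariance of $G$ therefore dominates $\sum_l\psi_l\otimes\psi_l$. Hence $G$ has the law of $G'+\sum_lZ_l\psi_l$, where the $Z_l$ are independent standard Gaussians, independent of $G'$.

Fix $l$, and condition on everything except the sign of $Z_l$. Call the two possible targets $\pi^\pm$. With probability bounded below, $1\le|Z_l|\le2$ and both log densities are bounded by a fixed constant. Their difference is $2|Z_l|\psi_l$ plus a constant. On this event,
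$$\mathrm{KL}(\pi^+\|\pi^-)=O(w^{d+2\nu})=O(1/Q),\qquad\int_{\text{cell }l}\big(\sqrt{\pi^+}-\sqrt{\pi^-}\big)^2=\Omega(w^{d+2\nu}).$$

The two laws of $X^Q$ consequently overlap in constant mass. Every estimator of $\pi$ then has expected squared Hellinger loss $\Omega(w^{d+2\nu})$ on cell $l$. Relative entropy dominates squared Hellinger distance, so summing over cells gives $\iota_Q=\Omega(w^{2\nu})$. Since $\iota_t$ is nonincreasing, $\mathcal I(Q)\ge Q\iota_Q$, which proves (5).

Finally, Matérn paths have $C^s$ norms with all moments finite for every $s<\nu$, by the Kolmogorov and Fernique theorems. By continuity of $\kappa$, we can choose $s$ so close to $\nu$ that $\alpha-\kappa<d/(2\nu+d)$. By (5), the remainder in part (2) is then $o(\mathcal I(Q))$. Letting $\eta\to0$ and using part (1) proves part (3). ∎
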